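# Delay-Tolerant Online Learning with Few Instances: Drift-Free Reductions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many instances of a non-delayed online learning algorithm a black-box reduction needs in order to tolerate delayed feedback. Existing reductions either keep an instance for every outstanding feedback, or keep one instance and ask more of it than low regret. We show that one instance of an *arbitrary* algorithm suffices when at most $\tau$ feedbacks arrive while any given one is outstanding. A regret bound $B(n)$ becomes $L_\tau B(n/L_\tau)$, where $L_\tau=(\tau+1)^{\tau+1}/\tau^\tau<e(\tau+1)$, and this constant is optimal. If only the number of outstanding feedbacks is bounded, no fixed number of instances preserves the square-root rate: in the worst case, $(1+o(1))\log_3\log n$ instances are necessary and sufficient. Finally, under a bound on the total delay, we determine the optimal regret exponent for every number of instances.

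## 1 Introduction

Online learning systems often have to predict while the outcomes of earlier predictions are still unknown. A convenient response is to wrap an existing non-delayed algorithm, BASE, in a reduction that handles the delays. Each running instance of BASE holds its own model, so the number of instances is a basic cost of this approach.

Two kinds of reduction are available. Those of Weinberger and Ordentlich (2002) and Joulani, György, and Szepesvári (2013) accept any BASE, but need an instance for every outstanding feedback. To avoid this cost, Joulani, György, and Szepesvári (2016) introduced SOLID, which passes all feedback to a single instance. Its regret is that of BASE plus the *prediction drift*, the extra loss from using predictions that BASE has since revised. The drift is small for regularized methods, but a regret guarantee alone does not control it.

This raises a question: is stability the price of using few instances? We show that the answer depends on how the delays are measured. Under the update-delay bound used to tune SOLID, one arbitrary instance is enough, because the feedback can be subsampled so that the drift vanishes and no bias appears. Under two other standard delay measures, the required number of instances grows with the horizon, and we determine how fast.

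Section 2 defines the class of reductions, and Section 3 states our results and relates them to earlier work. Sections 4 and 5 give reductions with one and with several instances. Section 6 contains the lower bounds, and Section 7 lists open questions.

### 1.1 Notation and definitions

We write $\mathbb I\{\mathcal E\}$ for the indicator of an event $\mathcal E$. The symbol $c_0$ denotes a positive universal constant. For integers $\tau,k\ge1$, let
$$L_\tau=\frac{(\tau+1)^{\tau+1}}{\tau^\tau},\qquad \gamma_k=\frac1{2\cdot3^k}.$$

## 2 Problem setting

A problem consists of a set $\mathcal X$ and a class $\mathcal F$ of functions from $\mathcal X$ to $[0,1]$. No convexity is assumed. The environment fixes losses $f_1,\dots,f_n\in\mathcal F$ and delays $\tau_1,\dots,\tau_n$ in advance, and reveals neither. In round $t$ the forecaster plays $x_t$. The feedback $(t,f_t)$ arrives at the end of round $t+\tau_t\le n$, and simultaneous arrivals are processed oldest first. Unlike SOLID, our reductions use the time stamp $t$. The regret against $x\in\mathcal X$ is
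$$R_n(x)=\sum_{t=1}^n\big(f_t(x_t)-f_t(x)\big).$$

Let $O_t$ be the set of earlier rounds whose feedback is outstanding when $x_t$ is played. We consider three measures of delay:

- The *update delay* of round $t$ is the number of feedbacks processed after $x_t$ is played and before $f_t$.
- The *backlog* in round $t$ is $|O_t|$.
- The *total delay* is $\sum_t\tau_t=\sum_t|O_t|$.

If feedback arrives in order, the first two coincide. If all $\tau_t\le\tau$, holding each feedback back until its delay is $\tau$ makes all update delays at most $\tau$.

BASE is a deterministic non-delayed algorithm. It *has regret bound* $B$ if its regret is at most $B(m)$ on every sequence of $m$ losses from $\mathcal F$, for every $m$. Figure 1 specifies what a reduction may do with it.

> The reduction starts $k$ instances of BASE. In each round $t=1,\dots,n$:
> 1. It plays a prediction that some instance has made, now or earlier.
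> 2. It receives the feedback that is due.
> 3. It updates any of the instances, any number of times. Each update is a loss received so far, or a convex combination of such losses that lies in $\mathcal F$.
>
> All choices may be randomized and may depend on everything observed.

*Figure 1: A $k$-instance reduction.*

Thus feedback may be dropped, postponed, reordered, replayed or averaged into mini-batches. Instances cannot be copied or rewound, and a restart counts as a new instance. Otherwise one instance could imitate any number of them by replaying their histories.

Let $V_k^{\rm upd}(n,\tau)$ be the best bound on $\sup_x\mathbb E R_n(x)$ that a $k$-instance reduction can guarantee when all update delays are at most $\tau$. The guarantee must hold for every problem, every loss sequence and every BASE with regret bound $\sqrt m$. Define $V_k^{\rm back}(n,\sigma)$ and $V_k^{\rm tot}(n,\mathcal T)$ likewise for backlog at most $\sigma$ and total delay at most $\mathcal T$. The reduction knows $n$ and the relevant bound.

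## 3 Contributions and related work

Our first contribution is a single-instance reduction whose expected regret is exactly $L_\tau$ times that of BASE on a random subsequence (Theorem 1). With a matching lower bound (Theorem 3), this gives, for every fixed $\tau$,
$$V_1^{\rm upd}(n,\tau)=(1+o(1))\sqrt{L_\tau n}.$$
For example, under a constant delay of one round, the best regret with one instance is asymptotically $2\sqrt n$, whereas two instances achieve $\sqrt{2n}$.

Our second contribution is the trade-off between regret and the number of instances under the other two measures (Corollary 1 and Theorems 4 and 5).

**Bounded backlog:** For $1\le k\le\sigma\le n$,
$$c_0k^{-3/2}(n/\sigma)^{\gamma_{k+1}}\le\frac{V_k^{\rm back}(n,\sigma)}{\sqrt{\sigma n}}\le4(n/\sigma)^{\gamma_k}.\tag{1}$$
The two exponents differ by one instance. In particular, if $\log\log n\le\sigma\le\sqrt n$, regret $O(\sqrt{\sigma n})$ takes $(1+o(1))\log_3\log n$ instances. Already for $\sigma=1$, a single instance cannot achieve $O(\sqrt n)$. Hence the order of arrival, which is harmless for stable algorithms, changes the exponent for arbitrary ones.

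**Bounded total delay:** For $k\ge1$ and $n\le\mathcal T\le n^2$,
$$c_0k^{-6}\le\frac{V_k^{\rm tot}(n,\mathcal T)}{\sqrt{\mathcal T}\,\big(n/\sqrt{\mathcal T}\big)^{1/(2k+1)}}\le k+1.\tag{2}$$
For $\mathcal T=n$ and fixed $k$, the optimal regret is $\Theta(n^{(k+1)/(2k+1)})$. Coming within a polylogarithmic factor of $\sqrt n$ takes $\Theta(\log n/\log\log n)$ instances.

The benchmark for arbitrary BASE is the BOLD reduction of Joulani, György, and Szepesvári (2013), which extends that of Weinberger and Ordentlich (2002). It achieves $(\sigma+1)B(n/(\sigma+1))$ with $\sigma+1$ instances. For in-order feedback, Theorem 1 comes within a factor $e$ of this with one instance. For arbitrary order and $B(m)=\sqrt m$, the upper bound in (1) matches it up to a constant with $\lceil\log_3\log n\rceil$ instances, however large $\sigma$ is. When all delays are at most $\tau$, standard mini-batching (Dekel et al. 2012) also works with *two* instances that serve alternate blocks of $\tau$ rounds. That scheme relies on one instance playing while the other waits.

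SOLID refines a reduction of Mesterharm (2007). Later single-instance approaches use optimistic algorithms (Flaspohler et al. 2021) or algorithms that control a movement penalty (Ryabchenko, Attias, and Roy 2026; Qiu et al. 2026). With such structure, regret $O(\sqrt{n+\mathcal T})$ is attainable, as Quanrud and Khashabi (2015) showed for gradient descent. By (2), a plain regret guarantee cannot replace this structure.

Subsampling delayed feedback also appears in capacity-constrained learning (Ryabchenko, Attias, and Roy 2025). There the scarce resource is the number of tracked rounds, and the learner can be designed freely. The closest work we know (*One Slot for Delayed Expert Feedback*, 2027) notes that conditioning on a request changes what the learner has seen, and bounds the resulting error through stability. Our sampler removes this dependence.

The law of our sample is known in probability. It is the extremal measure of Shearer (1985) for the Lovász local lemma, on the graph that joins simultaneously outstanding rounds. The threshold $1/L_\tau$ appears in the work of Liggett, Schonmann, and Stacey (1997) and Mathieu and Temmel (2012), and the estimate in our Lemma 1 is that of the left-handed local lemma (Pegden 2012). We generate this law online under unknown delays, use it as a reduction, and prove that no single-instance reduction does better.

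## 4 Single-instance reduction without drift

Suppose that we *mark* a round and give BASE nothing until the feedback of that round arrives. BASE is then charged for exactly the prediction that was played, so the marked round has no drift.

The difficulty is to make the marked rounds representative. Tossing a fixed coin whenever no mark is pending does not achieve this, because the chance that a mark is pending depends on what BASE has received. Algorithm 1 tracks this conditional probability and corrects for it.

**Algorithm 1** SIEVE, with $p=1/L_\tau$

```
for each round t = 1, 2, ... do
    Play the current prediction of BASE.
    Q ← sum of q_s over s ∈ O_t.
    If no outstanding round is marked, mark t with probability p/(1−Q).
    q_t ← p, whether or not t was marked.
    for each arriving feedback (s, f_s) do
        if s is marked then
            Update BASE with f_s.
            q_u ← 0 for every round u still outstanding.
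        else
            q_u ← q_u/(1−q_s) for every round u still outstanding.
    end for
end for
```

**Lemma 1.** *If all update delays are at most $\tau$, then throughout Algorithm 1 we have $q_s\le1/(\tau+1)$ and $Q+p<1$.*

*Proof.* Let $\xi=1/(\tau+1)$, so that $p=\xi(1-\xi)^\tau$. We claim that an outstanding round that has seen $j$ arrivals has weight at most $\xi(1-\xi)^{\tau-j}$. This holds when the round is played. Since $j\le\tau$, the claim bounds every weight by $\xi$. The next arrival therefore multiplies each remaining weight by at most $1/(1-\xi)$, and the claim follows by induction.

Now list $O_t\cup\{t\}$ in order of future arrival. The $i$-th round has at least $i-1$ arrivals still to see, so it has seen at most $\tau-i+1$. Hence $Q+p\le\sum_{i=1}^{|O_t|+1}\xi(1-\xi)^{i-1}<1$. □

**Theorem 1.** *Suppose that all update delays are at most $\tau$. Let $\tilde R(x)$ be the regret of BASE on the losses that SIEVE gives it. Then, for every $x\in\mathcal X$,*
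$$\mathbb E R_n(x)=L_\tau\,\mathbb E\tilde R(x),$$
*and the expected number of updates is $n/L_\tau$. If BASE has a concave regret bound $B$, then $\mathbb E R_n(x)\le L_\tau B(n/L_\tau)$.*

*Proof.* At any moment, let $\mathcal H$ record which of the processed feedbacks were marked. The weights and the current prediction are functions of $\mathcal H$. We show by induction that
$$q_u=\mathbb P(u\text{ is marked}\mid\mathcal H)\quad\text{for every outstanding }u.$$
At most one outstanding round is marked. So in round $t$ no mark is pending with conditional probability $1-Q$, and $t$ is marked with conditional probability $p$. When $f_s$ arrives, $\mathcal H$ gains the status of $s$. If $s$ is marked, no other outstanding round is. If it is not, Bayes' rule divides the other probabilities by $1-q_s$. This completes the induction.

Let $\Delta_t=f_t(x_t)-f_t(x)$, which is a function of $\mathcal H$ at the start of round $t$. If $t$ is marked, BASE still predicts $x_t$ when it receives $f_t$. Therefore
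$$\mathbb E\tilde R(x)=\sum_{t=1}^n\mathbb E\big[\mathbb I\{t\text{ is marked}\}\Delta_t\big]=p\sum_{t=1}^n\mathbb E\Delta_t.$$
The expected number of marks is $pn$, and Jensen's inequality gives the last claim. □

Besides one instance, SIEVE stores at most $\tau+1$ weights. The marks depend on neither the losses nor the predictions, so the result extends to a randomized BASE by conditioning on its seed. It also holds with gradient or bandit feedback, since BASE only needs feedback about a prediction that was played.

## 5 Reductions with several instances

A small backlog does not prevent one feedback from being overtaken by many others. An instance that waits for it then needs a substitute. Call an instance *busy* if a round it has marked is outstanding, and *idle* otherwise.

Algorithm 2 plays the first idle instance. Each instance marks rounds in proportion to the *probability* that it is needed, whether or not it is actually played. This keeps the instances independent.

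**Algorithm 2** RELAY, with parameters $\lambda_1,\dots,\lambda_k>0$

```
for each round t = 1, 2, ... do
    w[1,t] ← 1.
    for i = 1, ..., k do
        β[i,t] ← sum of (1−β[i,s])·w[i,s]/λ_i over s ∈ O_t.
        w[i+1,t] ← w[i,t]·β[i,t].
    end for
    Play the prediction of the first idle instance (of instance 1 if none).
    Each idle instance i marks t independently with probability w[i,t]/λ_i.
    Give each arriving loss to the instances that marked its round.
end for
```

**Theorem 2.** *Suppose that $w_{i,t}\le\lambda_i$ for all $i\le k$ and all $t$. Let $W_i=\sum_tw_{i,t}$. If BASE has a concave non-decreasing regret bound $B$, then RELAY satisfies*
$$\mathbb E R_n(x)\le\sum_{i=1}^k\lambda_iB(W_i/\lambda_i)+W_{k+1}.$$

*Proof.* The numbers $w_{i,t}$ and $\beta_{i,t}$ depend only on the delays, so the instances evolve independently. An instance has marked at most one round of $O_t$. By induction on $t$, instance $i$ is thus busy in round $t$ with probability $\beta_{i,t}$. Instances $1,\dots,i-1$ are all busy with probability $w_{i,t}$.

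Let $y_{i,t}$ be the prediction of instance $i$ in round $t$, and let $\Delta_{i,t}=f_t(y_{i,t})-f_t(x)$. By independence,
$$\mathbb E\big[\mathbb I\{i\text{ is the first idle instance}\}\Delta_{i,t}\big]=w_{i,t}\,\mathbb E\big[\mathbb I\{i\text{ is idle}\}\Delta_{i,t}\big]=\lambda_i\,\mathbb E\big[\mathbb I\{i\text{ marks }t\}\Delta_{i,t}\big].$$
Summed over $t$, the right-hand side is $\lambda_i$ times the expected regret of instance $i$ on its own updates. It receives at most $W_i/\lambda_i$ updates in expectation, so Jensen's inequality gives the $i$-th term of the bound. The rounds with no idle instance contribute at most $W_{k+1}$. □

**Corollary 1.** *The upper bounds in (1) and (2) hold for every $k\ge1$.*

*Proof.* For (1), let $\rho=(n/\sigma)^{\gamma_k}$ and
$$\lambda_i=\sigma2^{2-i}\rho^{1+3^{i-1}},\qquad\bar w_i=2^{1-i}\rho^{1-3^{i-1}}.$$
Then $\bar w_1=1$, $\bar w_i\le\lambda_i$ and $\bar w_{i+1}=\sigma\bar w_i^2/\lambda_i$. If $w_{i,t}\le\bar w_i$ for all $t$, then $\beta_{i,t}\le\sigma\bar w_i/\lambda_i$, and so $w_{i+1,t}\le\bar w_{i+1}$. Theorem 2 therefore bounds the regret by
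$$\sum_{i=1}^k\sqrt{\lambda_i\bar w_in}+n\bar w_{k+1}=\rho\sqrt{\sigma n}\Big(\sum_{i=1}^k2^{3/2-i}+2^{-k}\Big)\le4\rho\sqrt{\sigma n}.$$

For (2), let $\rho=(n/\sqrt{\mathcal T})^{1/(2k+1)}$ and $\lambda_i=\rho^{2i}\mathcal T/n\ge1$. We have $W_1=n$ and $w_{i+1,t}\le\beta_{i,t}\le|O_t|/\lambda_i$, so $W_i\le n\rho^{2-2i}$ for all $i$. Each of the $k+1$ terms in Theorem 2 is then at most $\rho\sqrt{\mathcal T}$. □

## 6 Lower bounds

All our constructions have the following form. The rounds are grouped into consecutive *slots*, and the rounds of a slot share one loss function. There is a finite set $E$ of *items*, and each item $\iota$ has an interval of slots $[s(\iota),e(\iota)]$. We take $\mathcal X=[0,1]^E$ and let $\mathcal F$ be the convex hull of the coordinate functions.

The loss of slot $s$ is the coordinate of some item with $s(\iota)=s$. Its feedback arrives at the end of slot $e(\iota)$, or of round $n$ if that is earlier. The zero vector has no loss, so regret equals total loss, both for BASE and for the reduction. These are limits on black-box access only: the problems themselves are trivial. Since the losses are linear, the bounds also cover reductions that play convex combinations of predictions.

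An update *contains* the items to which it gives positive weight. The *clock* of an instance is the largest $e(\iota)$ over the items contained in its updates so far, and is initially $0$. An item is *fresh* for the instance if $s(\iota)$ exceeds the clock. Two facts are immediate:

- **(F1)** If a prediction is played against an item, that item was fresh when the prediction was made.
- **(F2)** An update containing a fresh item $\iota$ moves the clock from below $s(\iota)$ to at least $e(\iota)$.

As a first example, take $N$ slots of $b$ rounds, where slot $s$ has one item with interval $[s,s]$. Let BASE predict $1/\sqrt N$ on fresh items and $0$ elsewhere. By (F2), its loss after $m$ updates is at most $\min\{m,N\}/\sqrt N\le\sqrt m$. By (F1), the reduction loses $b\sqrt N$. Here and below, leftover rounds become undelayed one-round slots at the end. Choosing $(b,N)=(\sigma,\lfloor n/\sigma\rfloor)$ or $(\lfloor\sqrt{\mathcal T}\rfloor,1)$ gives, for every $k$,
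$$V_k^{\rm back}(n,\sigma)\ge\sqrt{\sigma n/2},\qquad V_k^{\rm tot}(n,\mathcal T)\ge\sqrt{\mathcal T}/2.\tag{3}$$

The next three theorems exploit the shortage of instances. Their proofs are in Appendix B.

**Theorem 3.** *For every $\tau\ge1$ and $0<L<L_\tau$, there is a constant $C$ such that $V_1^{\rm upd}(n,\tau)\ge\sqrt{Ln}-C$ for all $n$.*

The proof uses a constant delay. BASE lets its predictions deteriorate with age, at a pace that makes each unit of its own regret cost the reduction $L$ units.

**Theorem 4.** *For $1\le k\le\sigma\le n$, we have $V_k^{\rm back}(n,\sigma)\ge c_0k^{-3/2}\sqrt{\sigma n}\,(n/\sigma)^{\gamma_{k+1}}$.*

Here the delays are nested. An instance that waits for a long feedback learns nothing in time about the shorter ones inside it, so $k$ instances must neglect one of $k+1$ levels.

**Theorem 5.** *For $k\ge1$ and $n\le\mathcal T\le n^2$, we have $V_k^{\rm tot}(n,\mathcal T)\ge c_0k^{-6}\sqrt{\mathcal T}\,(n/\sqrt{\mathcal T})^{1/(2k+1)}$.*

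This holds even for in-order delays that are known in advance. The slots have $k+1$ different sizes, and the number of updates an instance has received suits it to only one size at a time.

## 7 Conclusion and future work

Under bounded update delays, a single instance needs no stability, and the exact cost is to replace the classical factor $\tau+1$ by $L_\tau$. Under bounded backlog or total delay, a reduction that knows only a regret guarantee needs a growing number of instances to preserve the square-root rate.

We have not closed the gap of one instance in (1), nor found the optimal constant for a fixed delay and $2\le k\le\tau$. Our upper bounds hold in expectation, against environments fixed in advance, and require a known delay bound. It would be interesting to learn how many more instances are needed without these restrictions.

## A Technical lemmas

The first lemma rests on the classical oscillation threshold of a delayed recurrence (Erbe and Zhang 1989). We include the short argument.

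**Lemma 2.** *For $0<L<L_\tau$, there is a non-decreasing $\phi:\mathbb Z\to[0,1]$ with $\phi(0)=0<\phi(1)$ such that*
$$\sum_{a=1}^G\phi(a)\ge L\,\phi(G-\tau)\qquad\text{for all }G\ge0.$$

*Proof.* Let $u_j=1$ for $j\le0$ and $u_{j+1}=u_j-u_{j-\tau}/L$ for $j\ge0$. Suppose that all $u_j$ are positive. Then the ratios $r_j=u_{j+1}/u_j$ lie in $(0,1]$ and satisfy $1/L=(1-r_j)r_{j-1}\cdots r_{j-\tau}$ for $j\ge0$. Passing to a subsequence along which $r_j$ tends to $r=\limsup r_j$ gives $1/L\le(1-r)r^\tau\le1/L_\tau$, a contradiction.

So there is a first index $A$ with $u_A\le0$. Set $\phi(a)=u_{A-a}$ for $a\ge1$ and $\phi(a)=0$ otherwise. This function is non-decreasing, and $\phi(1)>0$. For $1\le h\le A$, telescoping gives
$$L\phi(h)\le L(u_{A-h}-u_A)=\sum_{a=\tau+1}^{h+\tau}\phi(a).$$
This proves the claim for $\tau<G\le A+\tau$. For smaller $G$ we have $\phi(G-\tau)=0$. For larger $G$ we have $\phi(G-\tau)=\phi(A)$, and the sum only grows. □

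**Lemma 3.** *Consider $a$ disjoint groups of $D$ slots. Independently, each group has with probability $1/2$ one special slot, at a uniform position, and otherwise none. A player goes through the slots in order and selects some, knowing only which earlier slots were special. With probability at least $1-2e^{-a/16}$, the player selects at least $aD/32$ slots or leaves at least $a/8$ special slots unselected.*

*Proof.* By Hoeffding's inequality, there are fewer than $a/4$ special slots with probability at most $e^{-a/8}$.

Given the past, each slot is special with probability at most $\frac{1/(2D)}{1/2}=1/D$. Let $Y$ count the special slots among the first $\lfloor aD/32\rfloor$ selected ones. Then $\mathbb Ee^Y\le(1+(e-1)/D)^{aD/32}\le e^{a/16}$, so $\mathbb P(Y\ge a/8)\le e^{-a/16}$. Outside these two events the conclusion holds. □

## B Missing proofs

Throughout, the $m$-th prediction of an instance is the one on which its $m$-th update is evaluated. An update costs the instance at most the largest coordinate of that prediction over the items it contains.

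### Proof of Theorem 3

Slots are single rounds, and item $t$ has interval $[t,t+\tau]$. Take $\phi$ from Lemma 2 and let
$$n_1=n-\big\lceil2\sqrt{Ln}/\phi(1)\big\rceil,\qquad z(m,t)=m+(n_1-t)/L.$$
By enlarging $C$, we may assume $n_1\ge1$.

**The base algorithm.** The first phase lasts while the clock is below $n_1$. In this phase the $m$-th prediction is
$$y_m(t)=\frac1{2\sqrt{z(m,t)}}\quad(t\le n_1),\qquad y_m(t)=\frac12\quad(t>n_1).$$
It is non-increasing in $m$ and non-decreasing in $t$.

Let update number $m_1$ end the first phase. In the second phase, BASE predicts $\phi(t-c)/2$ on item $t$, where $c$ is its clock. It does so as long as its total loss is at most $\sqrt{m_1}-1/2$, and predicts the zero vector from then on.

The $m$-th update of the first phase costs at most $1/(2\sqrt m)$, except for the last, which costs at most $1/2$. Since $\sum_{i\le m}1/(2\sqrt i)\le\sqrt m-1/2$, the bound $\sqrt m$ holds in this phase. In the second phase the total loss never exceeds $\sqrt{m_1}$. So BASE has regret bound $\sqrt m$.

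If the zero vector is not available by round $n$, then by (F1) every round after $n_1$ costs at least $\phi(1)/2$. The total is at least $\sqrt{Ln}$, as required. Otherwise, let $\ell_1$ and $\ell_2$ be the losses of BASE in the two phases, so that $\ell_1+\ell_2>\sqrt{m_1}-1/2$.

**Rounds after $n_1$.** Consider a second-phase update, made before the switch to zero, that moves the clock from $c$ to $c+G$. It costs BASE at most $\phi(G-\tau)/2$. By (F1), rounds $c+1,\dots,c+G$ use predictions made with clock at most $c$. They cost the reduction at least $\frac12\sum_{a=1}^G\phi(a)$. These sets of rounds are disjoint, so by Lemma 2 the reduction loses at least $L\ell_2$ after round $n_1$.

**Rounds up to $n_1$.** Let $W$ be the loss of the reduction in these rounds. Follow the pair $(m,t)$ from $(1,0)$ to $(m_1+1,n_1)$, increasing $m$ at each first-phase update and $t$ at each of the first $n_1$ rounds.

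Round $t$ costs the reduction at least $y_m(t)$ and decreases $\sqrt z$ by at most $y_m(t)/L$. An update costs BASE at most $y_m(t)$, apart from an extra $1/2$ for the last one. It increases $\sqrt z$ by
$$\sqrt{z+1}-\sqrt z\ge y_m(t)-\tfrac18m^{-3/2}.$$
Since $\frac18\sum_mm^{-3/2}<\frac12$, summing along the path gives
$$\sqrt{m_1+1}-\sqrt{1+n_1/L}\ge\ell_1-1-W/L.$$
Consequently,
$$W+L\ell_2\ge\sqrt{Ln_1}+L\big(\ell_1+\ell_2-1-\sqrt{m_1+1}\big)\ge\sqrt{Ln_1}-2L.$$
Finally, $n-n_1=O(\sqrt n)$, so $\sqrt{Ln_1}=\sqrt{Ln}-O(1)$. □

### Proof of Theorem 4

Use $N=\lfloor n/b\rfloor$ slots of $b=\lfloor(\sigma+1)/(k+1)\rfloor$ rounds, and let $r=\lfloor N^{\gamma_{k+1}}/2\rfloor$. Note that $N\ge n/(2\sigma)$. If $r<8$, the theorem follows from (3), so assume $r\ge8$.

**The blocks.** Set $P_0=1$ and, for $j=1,\dots,k+1$,
$$a_j=2^jr^2P_{j-1}^2,\qquad P_j=a_jP_{j-1}.$$
Set $D_{k+1}=1$ and $D_{j-1}=2a_jD_j$, so that $D_j=D_0/(2^jP_j)$.

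A *block of level $j$* consists of a *head* of $D_j$ slots followed by a *tail* of $D_j$ slots. For $j\le k$, the tail is divided into $a_{j+1}$ blocks of level $j+1$, its *children*. We lay out $\nu=\lfloor N/(2D_0)\rfloor$ blocks of level $0$, the *roots*. Each root contains $P_j$ blocks of level $j$.

The numbers $U_j=2^{j+1}rP_j$ satisfy $U_0=2r$ and $U_j\le U_{j-1}^3$. Hence $2D_0\le U_{k+1}\le(2r)^{3^{k+1}}\le\sqrt N$, which gives
$$\nu D_0\ge N/4,\qquad\nu\ge D_0.\tag{4}$$

**The environment.** Every slot $s$ has an *ordinary* item with interval $[s,s]$. A slot in the head of a block of level $j\ge1$ also has a *special* item. Its interval runs from $s$ to the end of that block if $j\le k$, and is $[s,s]$ if $j=k+1$.

Independently for each block other than the roots, with probability $1/2$ one uniformly chosen head slot uses its special item. All other slots use their ordinary items. At most $k$ earlier slots are outstanding at any time, so the backlog is at most $(k+1)b-1\le\sigma$.

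**The base algorithm.** Let $v$ be a block of level $j-1\le k$. An update *probes* $v$ if it contains a fresh special item from the head of a child of $v$. The $m$-th prediction equals $1/(4\sqrt m)$ on all items, with one exception. While the instance has probed $v$ fewer than two times, the value on the fresh special items in the heads of the children of $v$ is raised, if necessary, to
$$\eta_j(m)=\min\Big\{1,\frac{\sqrt m}{4(k+1)\nu P_{j-1}}\Big\}.$$
Each block causes a raised charge at most twice, and $\eta_j$ is non-decreasing. The loss after $m$ updates is thus at most
$$\frac{\sqrt m}2+\sum_{j=1}^{k+1}2\nu P_{j-1}\eta_j(m)\le\sqrt m.$$

**Every root contains a neglected block.** Call a block of level at most $k$ *neglected* if no instance ever probes it twice. Suppose that neither a root $v_0$ nor any block inside it is neglected. For $j=0,\dots,k$, choose an instance $i_j$ that probes $v_j$ twice, and a child $v_{j+1}$ whose special item was fresh in one of these probes.

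Between the two probes, the clock of $i_j$ lies in the tail of $v_j$, strictly before its last slot. For $l<j$, (F2) shows that the clock of $i_l$ jumps from before the special slot in the head of $v_{l+1}$ to at least the last slot of $v_{l+1}$. The tail of $v_{l+1}$ contains that of $v_j$, so the clock of $i_l$ never takes such a value. Hence $i_0,\dots,i_k$ are distinct, which is impossible with $k$ instances.

**Neglected blocks are expensive.** Fix $o\in\{1,\dots,b\}$ and count only the $o$-th round of each slot. For a block $v$ of level $j-1$, let $\theta=\sqrt{\nu P_{j-1}D_j}$. Select a slot in the head of a child of $v$ if the prediction played there has an index $m$ with $\sqrt m\le\theta$.

No feedback of a slot arrives before that slot ends, so Lemma 3 applies with $a=a_j$ and $D=D_j$. The probability that its conclusion fails for some block of a given root is at most
$$\sum_{j=1}^{k+1}2P_{j-1}e^{-a_j/16}\le\sum_{j=1}^{k+1}\frac{32P_{j-1}}{a_j}\le\frac{32}{r^2}\le\frac12.$$

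Suppose that it holds for all of them, and let $v$ be a neglected block, of level $j-1$. Each selected slot costs at least $1/(4\theta)$. By (F1), each unselected special slot costs at least $\eta_j(\theta^2)$. Since $D_j\le\nu$ by (4), the minimum defining $\eta_j(\theta^2)$ is attained by its second term. The loss within $v$ is therefore at least
$$\min\Big\{\frac{a_jD_j}{128\,\theta},\ \frac{a_j\theta}{32(k+1)\nu P_{j-1}}\Big\}\ge\frac{a_j}{64(k+1)}\sqrt{\frac{D_j}{\nu P_{j-1}}}=\frac r{64(k+1)}\sqrt{\frac{D_0}\nu}.$$

Summing over the $\nu$ roots and the $b$ values of $o$, and using (4), the expected loss is at least $rb\sqrt N/(256(k+1))$. Moreover, $b\sqrt N\ge\frac12\sqrt{\sigma n/(k+1)}$ and $r\ge\frac18(n/\sigma)^{\gamma_{k+1}}$. Some realization of the environment attains at least this expected loss, which proves the theorem. □

### Proof of Theorem 5

Let $\rho=(n/\sqrt{\mathcal T})^{1/(2k+1)}$. If $\rho<2$, use (3). Otherwise, for $j=0,\dots,k$, set
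$$r=\lfloor\rho/2\rfloor,\qquad M=(k+1)(k^2+1),\qquad N_j=r^{4j+2},\qquad b_j=\Big\lfloor\frac{\sqrt{\mathcal T}}{Mr^{2j+1}}\Big\rfloor.$$
Every $b_j$ is at least $1$, because $\sqrt{\mathcal T}/r^{2k+1}\ge2^{2k+1}\mathcal T/n\ge M$.

There are $k^2+1$ consecutive *epochs*. For each $j$, an epoch contains $N_j$ slots of *type $j$*, each with $b_j$ rounds. Slot $s$ has one item, with interval $[s,s]$. This uses at most $\sqrt{\mathcal T}\,r^{2k+1}\le n$ rounds, and the total delay is at most $(k^2+1)\sum_jN_jb_j^2\le\mathcal T$.

**The base algorithm.** Consider a fresh item of type $j$. If the clock has not reached its epoch, the $m$-th prediction on this item is $1/(4M)$. Otherwise it is
$$\max\Big\{\frac1{4\sqrt m},\ \min\Big\{1,\frac{\sqrt m}{4MN_j}\Big\}\Big\}.$$
All other coordinates are zero.

By (F2), the value $1/(4M)$ is charged at most once per epoch, for a total of at most $1/4$. Over $m$ updates, the first term of the maximum contributes at most $\sqrt m/2$. The second is charged at most once per item, so it contributes at most $\sqrt m/4$. Hence BASE has regret bound $\sqrt m$.

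**The loss of the reduction.** The open intervals $I_j=(r^{4j},r^{4j+4})$ are disjoint. Say that an epoch *covers* type $j$ if some instance makes a prediction with index in $I_j$ while its clock is in that epoch.

If an epoch covers all $k+1$ types, some instance passes from one of these intervals to a later one while its clock is in that epoch. Each instance can do so in at most $k$ epochs. Hence one of the $k^2+1$ epochs leaves some type $j$ uncovered.

By (F1), a prediction played on a type-$j$ slot of this epoch was either made before the clock reached the epoch, or has an index $m\le r^{4j}$ or $m\ge r^{4j+4}$. In all three cases its loss is at least $1/(4Mr^{2j})$. The reduction therefore loses at least
$$\frac{N_jb_j}{4Mr^{2j}}\ge\frac{r\sqrt{\mathcal T}}{8M^2}\ge\frac{\rho\sqrt{\mathcal T}}{32M^2}.$$
Since $M\le4k^3$, the theorem follows. □
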